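\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{A reaction network of few molecules which samples exactly from the filter of a mixing Hidden Markov Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
An artificial cell that tracks its environment has few molecules and arbitrarily many observations to read. We show that this need not cause any error in posterior sampling. For every mixing Hidden Markov Model (HMM), such as one with positive parameters, we construct a single bimolecular network under stochastic mass-action kinetics that reads a sequence of any length, at its own pace, and answers each symbol with a hidden state. The answers are independent, and each has exactly the posterior law given by the forward algorithm. The probability of holding $n$ or more molecules while answering a given symbol is at most $Cn^{-cn}$, uniformly over sequences. This is optimal up to the constants for positive HMMs with invertible transition matrix whose symbols are not i.i.d. For rational parameters, all rate constants can be $1$, and the size is polynomial in the description and mixing constants of the model. The existence result holds for every algebraic recursion that contracts uniformly and satisfies a positivity condition on its outputs. The network makes mistakes when it tests whether a species is absent, and is arranged so that they cancel exactly.
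\end{abstract}

\section{Introduction}

Chemical schemes for inference usually store a probability as a concentration. This is accurate in a large volume. In a cell, a species may be present in a handful of copies, and counts fluctuate by as much as their means. Bayes' rule is nonlinear, so the fluctuations turn into bias, which averaging over many cells does not remove.

Singh, Wiuf, Behera and Gopalkrishnan~\cite{singh} gave a deterministic reaction network for inference and learning in Hidden Markov Models. It has separate species for every position of the observed sequence. They asked whether the forward update can be done \emph{in place}, by a network that does not depend on the length of the sequence. They also pointed to stochastic kinetics with few molecules, and suggested that a cell might use its noise to sample plausible hidden paths and act on them.

Two obstacles appear when these requests are combined. First, the posterior is a real vector that depends on the entire past, and a few well-mixed molecules can store neither that vector nor the past. Second, a well-mixed network cannot be sure that a species is absent, because adding molecules never disables a reaction. Programs that use molecule counts as registers therefore make mistakes~\cite{scwb}. One expects an error that vanishes only as the number of molecules grows.

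In this paper \textbf{we construct an in-place network whose error is zero and whose expected number of molecules is bounded}, for every mixing HMM. Its sequence of answers has the same law as that of an ideal agent who keeps the posterior to infinite precision and draws a fresh sample after each symbol. The contributions are as follows.
\begin{enumerate}
\item Section~\ref{sec:hmm} recalls the filter and defines the algebraic forgetful recursions, a class that contains the filters of mixing HMMs.
\item Section~\ref{sec:net} describes the network. It stores real numbers in the \emph{law} of its state, and it has a zero test whose errors cancel in expectation.
\item Theorem~\ref{thm:main} shows that the network produces independent exact samples for every algebraic forgetful recursion. It takes bounded expected time per symbol, and its molecule count has tail $Cn^{-cn}$.
\item Theorem~\ref{thm:hmm} applies this to mixing HMMs, and gives polynomial size when the parameters are rational.
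\item Theorem~\ref{thm:lower} shows that the tail is optimal up to constants for positive HMMs with invertible transition matrix, unless the symbols are i.i.d.
\item Corollary~\ref{cor} gives exact operation in a feedback loop, exact sampling of recent hidden paths, and exact Bayesian learning of positive parameters that drift within a finite set. Example~\ref{ex:static} shows that forgetting cannot simply be dropped.
\end{enumerate}

\section{Hidden Markov Models and Forgetful Recursions}\label{sec:hmm}

An \textbf{HMM} $(H,V,\theta,\psi,\pi)$ has finite sets $H$ and $V$ of hidden and visible states, a transition matrix $\theta$, an emission matrix $\psi$ and an initial law $\pi$. Put $d=|H|\ge2$. Our convention is that $h_0$ has law $\pi$ and that $h_l$ emits $v_l$ for $l\ge1$.

Let $M_v(g,h)=\theta_{gh}\psi_{hv}$, and let $M_u=M_{v_1}\cdots M_{v_l}$ for a word $u=v_1\dots v_l$. The \textbf{filter} $z_u$ is the law of $h_l$ given $u$, written as a row vector. It is the normalized output of the forward algorithm:
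\begin{equation}\label{eq:filter}
z_u=\frac{\pi M_u}{\pi M_u\one},\qquad z_{uv}=F_v(z_u),\qquad F_v(z)=\frac{zM_v}{zM_v\one}.
\end{equation}

\begin{definition}
Let $r\ge1$ and $0<\mu\le1$. An HMM is \textbf{$(r,\mu)$-mixing} if no $M_v$ has a zero row and $M_u(g,h)\ge\mu M_u(g',h)$ for all $u\in V^r$ and $g,g',h\in H$.
\end{definition}

An HMM is mixing if $\theta$ is primitive and $\psi$ is positive. It is also mixing if $\theta$ is positive and every symbol can be emitted by some state. The construction uses only the following features of~\eqref{eq:filter}.

\begin{definition}\label{def:rec}
A \textbf{recursion} consists of a compact convex set $Z\subset\R^m$, a point $z_0\in Z$, maps $F_v:Z\to Z$ for $v\in V$ that are real analytic near $Z$, and a polynomial map $p$ sending each point of $Z$ to a probability vector on a finite set $H$. For $u=v_1\dots v_l$ put $F_u=F_{v_l}\circ\dots\circ F_{v_1}$ and $z_u=F_u(z_0)$.

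The recursion is \textbf{algebraic} if there are polynomial maps $\Phi_v:\R^m\times\R^m\to\R^m$ with $\Phi_v(z,F_v(z))=0$ near $Z$, whose Jacobian in the second argument is invertible at $(z,F_v(z))$ for all $z\in Z$.

It is \textbf{forgetful} if there are $b_0\ge1$ and $\varepsilon\in(0,1]$ such that, for every $u\in V^{b_0}$,
\begin{itemize}
\item the Euclidean operator norm of $DF_u$ is less than $1/2$ on $Z$, and
\item each coordinate of $p\circ F_u$ is either zero on all of $Z$ or at least $\varepsilon$ on all of $Z$.
\end{itemize}
\end{definition}

The last condition passes to longer words. Rational updates whose denominators do not vanish on $Z$ are algebraic. So is an analytic branch of nondegenerate steady states of a deterministic mass-action system in which $z$ gives the concentrations of catalysts.

\section{Chemical Exact Sampler}\label{sec:net}

\subsection{Reaction Networks}

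A \textbf{reaction system} has finitely many species, and finitely many reactions $y\to y'$ with positive rate constants $k_{y\to y'}$. A \textbf{configuration} $n$ lists the number of molecules of each species. Under \textbf{stochastic mass-action kinetics} in unit volume, $n$ jumps to $n-y+y'$ at rate $k_{y\to y'}\prod_i n_i(n_i-1)\cdots(n_i-y_i+1)$.

\begin{definition}
A \textbf{reader} is a reaction system with a fixed initial configuration, input species $E_v$ for $v\in V$, and output species $O_h$ for $h\in H$. Output molecules are initially absent, and each reaction releases at most one.

To read $v_1v_2\dots$, one molecule of $E_{v_1}$ is supplied. When the $l$th output molecule $O_h$ appears, it is removed, the \textbf{answer} $o_l=h$ is recorded, and one molecule of $E_{v_{l+1}}$ is supplied. Each answer must come after finitely many reactions, almost surely.

For a word $u$, let $N_u$ be the largest total number of molecules present between the supply of the last symbol of $u$ and its answer.
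\end{definition}

This models a processive enzyme that moves one way along a polymer and steps when it is ready. It cannot look at a symbol twice.

Our reader has one \textbf{head} molecule, with finitely many conformations $Q$. Its reactions have the forms
\[
Q\to Q',\qquad Q\to Q'+A,\qquad Q+A\to Q',\qquad Q+A\to Q'+A .
\]
We describe them as a finite-state program. The head makes a random choice by competing reactions $Q\to Q'$ whose rates are the desired probabilities.

A \textbf{pool} is a set of species. In a \textbf{race} on a pool, a \emph{timer} $Q\to Q'$ of rate $1$ competes with one reaction of rate constant $1$ between $Q$ and each species in the pool. If the pool holds $k$ molecules, the timer wins with probability $1/(k+1)$.

\subsection{The Sampling Reaction Network}

The head carries a \textbf{sign} $\chi\in\{-1,0,1\}$. To \textbf{abort} is to set $\chi=0$ and leave the current subroutine. While $\chi=0$, every subroutine except a new call of Reset returns at once. The \textbf{weight} of an outcome of a subroutine is $\E[\chi\,1_{\text{outcome}}]$ at its end, when it starts with $\chi=1$.

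\paragraph{The zero test.}
To \textbf{Test} a pool of $k$ molecules, run a race. If the timer loses, capture the winning molecule, run a second race on the other $k-1$ without consuming them, and put the captured molecule back. Then act as follows.
\begin{center}
\begin{tabular}{|l|c|l|l|}
\hline
The timer & Probability ($k\ge1$) & With probability $1/3$ & Otherwise\\
\hline
wins race 1 & $1/(k+1)$ & report Empty & abort\\
wins race 2 & $1/(k+1)$ & negate $\chi$, report Empty & report Nonempty\\
loses both & $(k-1)/(k+1)$ & report Nonempty & abort\\
\hline
\end{tabular}
\end{center}
If $k=0$, only the first row occurs, and Empty has weight $1/3$. If $k\ge1$, the two false reports of Empty cancel, and Nonempty has weight $\frac{2+(k-1)}{3(k+1)}=\frac13$. So for every $k$,
\begin{equation}\label{eq:test}
\text{the true report has weight }1/3\text{ and the false report has weight }0.
\end{equation}
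Also, a report of Nonempty is always true, and Empty is reported with probability at most $1/(k+1)$.

\paragraph{Registers.}
A \textbf{register} is a pair of species, its \emph{source} and its \emph{target}. A bit in the head says which is which. If their counts are $(s,t)$, the \textbf{content} of the register is $\binom{s+t+1}{2}+t$. This is Cantor's bijection $\N^2\to\N$.

The operations Inc and Dec first Test the source and the target separately, and then act on the reports.
\begin{itemize}
\item \textbf{Inc.} If the source is reported Nonempty, do $(s,t)\mapsto(s-1,t+1)$. Otherwise add a target molecule and exchange the names, so that $(s,t)\mapsto(t+1,s)$.
\item \textbf{Dec.} If the target is reported Nonempty, do $(s,t)\mapsto(s+1,t-1)$. If only the source is, remove a source molecule and exchange the names, so that $(s,t)\mapsto(t,s-1)$. If neither is, abort.
\end{itemize}

The \textbf{signed law} of the registers on an event $\mathcal B$ is the signed measure
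\[
n\longmapsto\E\big[\chi\,1_{\mathcal B}\,1_{\text{contents}=n}\big].
\]
If $\mathcal B$ is determined before a subroutine other than Reset is called, the subroutine acts linearly on the signed law, through its weights. Write $\delta_n$ for a point mass. By~\eqref{eq:test}, Inc maps $\delta_n$ to $\frac19\delta_{n+1}$. Dec maps $\delta_n$ to $\frac19\delta_{n-1}$ for $n\ge1$, and maps $\delta_0$ to $0$.

\paragraph{Reset.}
False reports and aborts leave stray molecules behind. \textbf{Reset} clears them with a weight that does not depend on their number. It acts on the pool of all register species.
\begin{enumerate}
\item Set $\chi=1$. Run a race that consumes nothing and has a second timer of rate $1$. Abort if the second timer wins.
\item Run races in which the winning molecule is destroyed, until the timer wins twice in a row.
\item Test the pool, and abort unless Empty is reported.
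\end{enumerate}
Starting from $k$ molecules, the probability of passing step 1 and emptying the pool in step 2 is
\begin{equation}\label{eq:reset}
\frac{k+1}{k+2}\prod_{i=1}^{k}\Big(1-\frac1{(i+1)^2}\Big)=\frac12 .
\end{equation}
By~\eqref{eq:test}, Reset produces the signed law $\frac16\delta_0$ from every configuration and every sign.

\paragraph{Storing real numbers.}
We use registers $X_1,\dots,X_m$ and $X'_1,\dots,X'_m$, and finitely many work registers $W_i$. A vector $x\in(-1,1)^m$ is represented by the finite signed measure
\[
\Gamma_x=\sum_{n\in\N^m}x_1^{n_1}\cdots x_m^{n_m}\,\delta_n
\]
on the contents of the $X$ registers. Registers that are not mentioned have content $0$.

The point of this choice is that Dec$(X_i)$ maps $\Gamma_x$ to $\frac{x_i}9\Gamma_x$. The head can therefore multiply the signed law by $x_i/9$ as often as it likes, without knowing $x_i$. The subroutine \textbf{Close} Tests the pool of all $X$ registers and aborts unless Empty is reported. It maps $\Gamma_x$ to $\frac13\delta_0$.

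\begin{definition}
An \textbf{evaluator} for a function $f$ is a subroutine on the $X$ and $W$ registers, built from Test, Inc, Dec, random choices, sign changes and aborts, that maps $\Gamma_x$ to $f(x)\Gamma_x$ for every $x\in(-1,1)^m$. Its number of steps must have an exponential tail, uniformly over starting configurations.
\end{definition}

Lemma~\ref{lem:eval} in the appendix constructs evaluators for small algebraic functions. Forgetting will make the functions that we need small.

\paragraph{Blocks.}
Fix an algebraic forgetful recursion, and put $d=|H|$. Cut the input into blocks of length $b$, and fix a small $\sigma>0$. Both are chosen in the appendix. The head remembers the previous block $w$, and the symbols and answers of the current block. The true state of the recursion at the start of the current block is close to $z_w$, and we write it as
\[
z_w+\sigma x .
\]
The head knows $z_w$, and the registers will represent $x$. Let $u_j$ be the first $j$ symbols of the current block, and number its answers $o_1,\dots,o_b$. Define
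\begin{align*}
p_j&=p\big(F_{u_j}(z_w+\sigma x)\big), & q_j&=p\big(F_{u_j}(z_w)\big),\\
\Lambda_j&=\prod_{i\le j}\frac{p_i(o_i)}{q_i(o_i)}, & x'&=\frac{F_{u_b}(z_w+\sigma x)-z_{u_b}}{\sigma}.
\end{align*}
Here $p_j$ is the correct law of the $j$th answer, and $q_j$ is the approximation known to the head. The vector $x'$ is the value of $x$ for the next block. We regard $p_j$, $\Lambda_j$ and $x'$ as functions of $x$. The factor $\Lambda_j$ is what makes the answers independent.

\medskip
\noindent\textbf{Algorithm 1 (Chemical Exact Sampler).}
Start with $\chi=0$ and empty registers. In the first block, answer each prefix $u$ with a fresh sample from $p(z_u)$. In every later block do the following.
\begin{enumerate}
\item On reading the first symbol, run Reset with probability $1/2$. Then choose a task: \emph{update} with probability $1/2$, or \emph{probe} $(j,h)$ with probability $1/(2bd)$ for each $j\le b$ and $h\in H$.
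\item On reading the $j$th symbol, draw $o_j$ from $q_j$, unless the task is a probe $(j,h)$ with $q_j(h)>0$. In that case evaluate
\[
\frac{72\,bd}{\varepsilon}\,\Lambda_{j-1}\,\big(p_j(h)-q_j(h)\big),
\]
run Close, and draw $o_j$ from $q_j+\chi\varepsilon(\delta_h-q_j)$.
\item After drawing $o_b$ and before releasing it, set $\chi=0$ if the task is a probe. If the task is update:
\begin{enumerate}
\item choose $i\le m$ uniformly, run Inc$(X'_i)$, and evaluate $108\,m\,2^{m-i+1}\Lambda_b\,x'_i$;
\item for each $i'=i,\dots,m$, toss a fair coin until it shows tails, and after each head run Inc$(X'_{i'})$ and evaluate $18x'_{i'}$;
\item run Close.
\end{enumerate}
In both cases, exchange the names $X$ and $X'$.
\end{enumerate}

In step 2 we have $q_j(h)\ge\varepsilon$, so the perturbed vector is a probability vector. It vanishes wherever $q_j$ does, so $\Lambda_j$ is always defined. The sign is internal to the head. The answers carry no weights, and none is discarded.

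\section{Analysis and Examples}

The first theorem says that Algorithm 1 is exact and uses few molecules.

\begin{theorem}\label{thm:main}
For every algebraic forgetful recursion there are constants $C,c>0$ and a reader, with at most two reactants and two products per reaction, such that the following hold for every $L\ge1$ and every input $u=v_1\dots v_L$.
\begin{enumerate}
\item[(i)] The answers $o_1,\dots,o_L$ are independent, and $o_l$ has law $p(z_{v_1\dots v_l})$.
\item[(ii)] $\Pr[N_u\ge n]\le Cn^{-cn}$ for all $n\ge1$.
\item[(iii)] The expected time and the expected number of reactions needed to answer $v_L$ are at most $C$.
\end{enumerate}
\end{theorem}
See Appendices~\ref{app:eval}--\ref{app:count} for the proof.

A head that remembers two blocks has exponentially many conformations in $b$. For HMMs this can be avoided.

\begin{theorem}\label{thm:hmm}
The filter of an $(r,\mu)$-mixing HMM, with $p(z)=z$, is an algebraic forgetful recursion, so Theorem~\ref{thm:main} applies to it. If the entries of $\theta,\psi,\pi$ are ratios of $B$-bit integers, the reader can be chosen so that all rate constants are $1$, and so that the numbers of species and reactions, the mean of $N_u$, and the expectations in (iii) are bounded by a polynomial in $|H|,|V|,r,1/\mu$ and $B$.
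\end{theorem}
See Appendix~\ref{app:hmm} for the proof.

The tail in (ii) has the same form as a Poisson tail. It cannot be improved, even by a reader that gives up independence and uses reactions of any order.

\begin{theorem}\label{thm:lower}
Let $\theta$ and $\psi$ be positive, let $\theta$ be invertible, and suppose that the emitted symbols are not i.i.d. For every reader whose last answer on each input $u$ has law $z_u$, there is a constant $C$ such that
\[
\sup_u\Pr[N_u\ge n]\ge n^{-Cn}\qquad\text{for all }n\ge2 .
\]
\end{theorem}
See Appendix~\ref{app:lower} for the proof.

In particular, for these models a reader that conserves the number of its internal molecules, as the futile cycles of~\cite{singh} do, cannot be exact. The count must be allowed to fluctuate without bound.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] \emph{Feedback.} Suppose that each symbol is a possibly random function of the earlier symbols and answers, but not of their timing. Then the reader of Theorem~\ref{thm:main} gives the same joint law of symbols and answers as an agent who draws a fresh sample from $p(z_u)$ after each prefix $u$.
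\item[(b)] \emph{Paths.} For positive $\theta,\psi$ and fixed $K$, Theorem~\ref{thm:main} holds with answers drawn from the posterior of the last $K$ hidden states.
\item[(c)] \emph{Learning.} Let the parameters range over a finite set of positive pairs $(\theta,\psi)$, and let them drift by a Markov chain with a positive transition matrix, however close to the identity. Then Theorem~\ref{thm:main} holds with answers drawn from the joint posterior of the current parameters and hidden state.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), the probability of a transcript is the product of the environment's conditional probabilities and the probability of those answers on that fixed input. The latter is given by (i).

For (b), take the last $K$ hidden states, padded initially with $h_0$, as the new hidden state. For $|u|=K$, the new matrix $M_u$ depends on its row only through the first transition. So the new model is $(K,\min\theta_{gh})$-mixing.

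For (c), the parameters and the hidden state together form the hidden state of a positive HMM.\qed
\end{proof}

\begin{example}
Let $\pi=(0.6,0.4)$, $\theta=\left[\begin{smallmatrix}0.6&0.4\\0.3&0.7\end{smallmatrix}\right]$ and $\psi=\left[\begin{smallmatrix}0.8&0.2\\0.2&0.8\end{smallmatrix}\right]$. This model is $(1,\frac12)$-mixing and satisfies the hypotheses of Theorem~\ref{thm:lower}. It has an exact reader whose worst-case tail is $n^{-\Theta(n)}$, and no exact reader has a tail of smaller order in the exponent.
\end{example}

The next example shows that a parameter which never drifts can defeat every reader with few molecules.

\begin{example}\label{ex:static}
Let $V=\{a,b\}$, let $\theta$ be the $2\times2$ identity, let $\pi$ be uniform, and let $\psi=\frac13\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. Consider a reader with $\sup_u\E N_u<\infty$. The laws of its configuration after the inputs $a^{2k}$ are tight on a countable set. So two of them, for some $k<k'$, are at total variation distance less than $1/3$. Append $b^{k+k'}$ to both inputs. The posterior probability of the first hidden state is at most $1/3$ in one case and at least $2/3$ in the other. Hence the reader is not exact.
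\end{example}

\section{Related work}

The network of Singh et al.~\cite{singh}, developed further in~\cite{wiuf}, is deterministic and grows with the sequence. The message-passing networks of Napp and Adams~\cite{napp} likewise grow with the graphical model. Zechner et al.~\cite{zechner} designed molecular filters of fixed size, and Tang et al.~\cite{tang} implement a memoryless belief update with mass-action differential equations. These works represent estimates by concentrations and do not give exactness at small counts.

Stochastic networks can sample static conditional distributions at stationarity~\cite{virinchi,poole}, and can do arithmetic on stationary means~\cite{anderson}. Our reader must instead answer in finite time and carry information forward indefinitely. Register machines driven by one molecule, with races as zero tests, are used by Soloveichik et al.~\cite{scwb}, whose error is small but positive. Cummings et al.~\cite{cummings} obtain correctness with probability one by letting the output be revised. A reader can neither revise an answer nor reread its input. To our knowledge, no earlier finite network samples the filter exactly on sequences of unbounded length.

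Outside chemistry, particle filters with $N$ particles typically have bias of order $1/N$~\cite{delmoral}. Feng and Meng~\cite{feng} study finite-state observers that round the filter, with memory that grows as the error shrinks. Perfect simulation for HMMs is possible when the observations are stored~\cite{lee}. Processes with fading memory can be sampled exactly by looking back a random number of steps~\cite{kalikow,comets}. However, a fixed set of species needs exponentially many molecules in $k$ to store $k$ symbols, so storing a window of geometric length gives at best a polynomial tail for the molecule count.

Several ingredients have antecedents. The measure $\Gamma_x$ is Carleman's linearization~\cite{carleman}, read as a signed law. Evaluators resemble the automata of Mossel and Peres~\cite{mossel}, which turn coins of unknown bias into new coins, and the branching representations that go back to McKean~\cite{mckean}. Here no external coins are supplied, and the network regenerates its own representation. Cancelling errors with signs is familiar from quantum error mitigation~\cite{temme}, where the cost grows exponentially with the length of the computation. Reset and forgetting prevent that growth here. Exponential forgetting of the filter is classical~\cite{legland}. The lower bound uses Hankel rank~\cite{carlyle} and the pumping argument of Karp and Miller~\cite{karp}, and Example~\ref{ex:static} follows Rabin's compactness argument~\cite{rabin}.

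\section{Discussion}

For mixing HMMs, inference can be done in place, with few molecules, and without bias. The same is true of any recursion that satisfies Definition~\ref{def:rec}. A population of cells running the network on the same observations therefore estimates the posterior with sampling error alone.

The construction is not a practical design. Its constants are large, it needs exactly one head, and the cancellations depend on exact rate constants. The reader also sets its own pace. We do not know whether exactness is possible when the environment does not wait.

Our learning result concerns parameters that drift within a finite set. We do not run the batch Baum-Welch algorithm in place, and we do not address the convergence conjecture of~\cite{singh}. Online versions of Baum-Welch are rational recursions, but one expects them to contract only locally and on average. An extension of Theorem~\ref{thm:main} to contraction on average would be the natural next step.

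\appendix
\section{Appendix}

\subsection{Constructing evaluators}\label{app:eval}

For a real power series $f=\sum f_{a,e}\,x^ay^e$ in $x=(x_1,\dots,x_m)$ and $y=(y_1,\dots,y_K)$, put
\[
\|f\|=\sum|f_{a,e}|\,9^{|a|+|e|}.
\]
The series of finite norm form a Banach algebra in which polynomials are dense. Let $D=\{x\in\mathbb C^m:\max_i|x_i|\le18\}$. If $f(x)$ is holomorphic near $D$, Cauchy's estimates give
\begin{equation}\label{eq:cauchy}
\|f\|\le2^m\sup_D|f| .
\end{equation}

For a polynomial $P$ with $\|P\|\le1$, the subroutine \textbf{Apply}$(P)$ picks the monomial $P_{a,e}\,x^ay^e$ with probability $|P_{a,e}|9^{|a|+|e|}$, and aborts with the remaining probability. It multiplies $\chi$ by the sign of $P_{a,e}$. Then, for each $i$, it runs Dec$(X_i)$ exactly $a_i$ times and Inc$(W_i)$ exactly $e_i$ times. With the contents of the work registers written as the second factor, its effect is
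\begin{equation}\label{eq:apply}
\Gamma_x\otimes\delta_n\longmapsto\Gamma_x\otimes\sum_{a,e}P_{a,e}\,x^a\,\delta_{n+e}.
\end{equation}

\begin{lemma}\label{lem:eval}
Let $\eta=(\eta_1,\dots,\eta_K)$ be holomorphic near $D$ and real at real points. Suppose that $\Psi(x,\eta(x))=0$, where $\Psi$ is a system of $K$ real polynomials, and that $J(x)=\partial_\eta\Psi(x,\eta(x))$ is invertible on $D$. If $f=\Pi\circ\eta$ for a real polynomial $\Pi$, and $\|f\|<1/3$, then $f$ has an evaluator.
\end{lemma}

\begin{proof}
We first rewrite the equations so that they have small coefficients. For $\zeta>0$, a vector $T(x)$ and a matrix $A(x)$, put
\[
G(x,y)=y-\zeta^{-1}A(x)\Psi\big(x,T(x)+\zeta y\big),\qquad P(x,y)=\Pi\big(T(x)+\zeta y\big).
\]
Take first $T=\eta$ and $A=J^{-1}$, whose entries have finite norm by~\eqref{eq:cauchy}. Expanding in $\zeta$ gives $\|G_i\|=O(\zeta)$ and $\|P-f\|=O(\zeta)$. Fix $\zeta$ so that
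\[
\|G_i\|<\tfrac12\,3^{-K-3}\quad(i\le K),\qquad\|P\|<\tfrac13 .
\]
Now replace $T$ and $A$ by Taylor polynomials of degree so high that these inequalities persist and $\|\eta_i-T_i\|\le\zeta$. Then $G$ and $P$ are polynomials. For $x\in(-1,1)^m$, the vector $y^*=(\eta(x)-T(x))/\zeta$ lies in $[-1,1]^K$ and satisfies
\[
y^*=G(x,y^*),\qquad f(x)=P(x,y^*).
\]

The evaluator runs Apply$(3P)$ and then repeats the following pass.
\begin{enumerate}
\item Test the pool of all work registers, and stop if Empty is reported.
\item Test each of $W_1,\dots,W_K$. Let $W_i$ be the first one reported Nonempty, and abort if there is none.
\item Run Dec$(W_i)$ and then Apply$(3^{K+3}G_i)$.
\end{enumerate}
The last Apply aborts with probability at least $1/2$ in every configuration. Since each pass has boundedly many steps, this gives the uniform exponential tail.

By~\eqref{eq:test} and~\eqref{eq:apply}, the signed law keeps the form $\Gamma_x\otimes\nu$. Give $\nu$ the \emph{value} $\sum_n\nu(n)(y^*)^n$. After the first Apply the value is $3f(x)$.

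In a pass, the part of $\nu$ at $n=0$ stops, with weight $1/3$. On the rest, the Tests and the Dec contribute $3^{-K-3}$, which cancels the factor in Apply. So one factor $y_i^*$ is replaced by $G_i(x,y^*)$, and the value of this part is unchanged. Its total variation norm is at least halved, because the absolute coefficients of $G_i$ sum to less than $1/2$.

Hence the value of the part still running tends to $0$, and the parts that reach $n=0$ have total value $3f(x)$. The final signed law is $f(x)\Gamma_x\otimes\delta_0$.\qed
\end{proof}

\begin{lemma}\label{lem:small}
For an algebraic forgetful recursion, let $b=kb_0$ and $\sigma=2^{-k/2}$. If $k$ is large enough, then every function in Algorithm 1 has an evaluator, and the true value of $x$ lies in $(-1,1)^m$ in every block.
\end{lemma}

\begin{proof}
Let $\Omega$ be the $\rho$-neighborhood of $Z$ in $\mathbb C^m$, which is convex. For small $\rho$, the maps $F_u$ with $|u|\le b_0$ are holomorphic with bounded derivatives on $\Omega$. Each of their steps satisfies its equation $\Phi_v=0$ with invertible Jacobian. For $|u|=b_0$ they are $\frac12$-Lipschitz, and so they map $\Omega$ into itself.

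By composition, every $F_u$ is holomorphic on $\Omega$, the equations hold at each step, and the values and Lipschitz constants are bounded uniformly in $u$. For $|u|=b$ the Lipschitz constant is at most $2^{-k}=\sigma^2$.

After a block $w$, the true state is $F_w(z)$ for some $z\in Z$, while $z_w=F_w(z_0)$. Therefore $|x|\le\sigma\operatorname{diam}Z<1$ for large $k$.

Also $z_w+\sigma D\subset\Omega$ for large $k$. On $D$ we have $|x'|=O(\sigma)$ and $|p_j-q_j|=O(\sigma)$, with constants independent of $k$ and of the words. Since $q_i(o_i)\ge\varepsilon$ and $b\sigma\to0$, we get $|\Lambda_j|\le2$ on $D$ for large $k$. So every function in Algorithm 1 is $O(b\sigma)$ on $D$, and by~\eqref{eq:cauchy} its norm is less than $1/3$ for large $k$.

Each of these functions is a polynomial in $\eta=(F_{u_i}(z_w+\sigma x))_{i\le j}$ for some $j\le b$. The equations $\Phi_v=0$ for these $j$ steps form a square system in $\eta$. Its Jacobian is block triangular with invertible diagonal blocks. Lemma~\ref{lem:eval} applies.\qed
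\end{proof}

Only finitely many functions occur. So Algorithm 1 needs finitely many conformations and registers, and it defines a finite reaction system.

\subsection{Exactness}

We prove Theorem~\ref{thm:main}(i). Fix the input, and extend it to a whole number of blocks. Consider the start of a block other than the first. Let $\mathcal B$ be the event that all earlier answers take prescribed values, and let $\varpi$ be the probability that (i) assigns to those values. With $x$ at its true value, we show by induction that
\begin{equation}\label{eq:inv}
\Pr[\mathcal B]=\varpi,\qquad\text{and the signed law on $\mathcal B$ is }\ \frac\varpi6(\Gamma_x-\delta_0).
\end{equation}
At the start of the second block this holds, because the first block is answered exactly, $\chi=0$, $x=0$ and $\Gamma_0=\delta_0$.

Assume~\eqref{eq:inv}. After the random Reset, the signed law on $\mathcal B$ is
\begin{equation}\label{eq:start}
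\frac12\cdot\frac\varpi6\,\delta_0+\frac12\cdot\frac\varpi6(\Gamma_x-\delta_0)=\frac\varpi{12}\,\Gamma_x .
\end{equation}

Prescribe answers $g_1,\dots,g_b$ for the current block. Let $\mathcal B_j$ be the event that $\mathcal B$ holds and the first $j$ of these are given. Write $P_i=p_i(g_i)$ and $Q_i=q_i(g_i)$.

The vectors $p_i$ and $q_i$ are values of $p\circ F_{wu_i}$ on $Z$, so they have the same support. If $Q_i=0$, then $\mathcal B_i$ has probability $0$, as required. We may therefore assume that the $Q_i$ under consideration are positive.

\paragraph{The answers.}
Under probe $(j,h)$, the answers before the $j$th are drawn from the $q_i$, independently of the registers. Suppose $q_j(h)>0$. By~\eqref{eq:start}, at the moment when $o_j$ is drawn,
\begin{align*}
\E\big[\chi\,1_{\mathcal B_{j-1}}1_{\text{probe }(j,h)}\big]
&=\frac\varpi{12}\cdot\frac1{2bd}\Big(\prod_{i<j}Q_i\Big)\frac{72\,bd}\varepsilon\,\Lambda_{j-1}\big(p_j(h)-q_j(h)\big)\cdot\frac13\\
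&=\frac\varpi\varepsilon\Big(\prod_{i<j}P_i\Big)\big(p_j(h)-q_j(h)\big).
\end{align*}
The probe adds $\chi\varepsilon(\delta_h-q_j)$ to the law of $o_j$, and later answers are again drawn from the $q_i$. Moreover
\[
\sum_h\big(p_j(h)-q_j(h)\big)(\delta_h-q_j)=p_j-q_j ,
\]
and the terms with $q_j(h)=0$ vanish. Summing over all tasks gives, for each $\ell\le b$,
\[
\Pr[\mathcal B_\ell]=\varpi\prod_{i\le\ell}Q_i+\varpi\sum_{j\le\ell}\Big(\prod_{i<j}P_i\Big)(P_j-Q_j)\prod_{j<i\le\ell}Q_i=\varpi\prod_{i\le\ell}P_i ,
\]
because the sum telescopes. This proves the first half of~\eqref{eq:inv} for the next block.

\paragraph{The registers.}
Probes end with $\chi=0$, so only the update contributes to the next signed law. Before step 3, the signed law on the event that $\mathcal B_b$ holds and the task is update is $\frac\varpi{24}\big(\prod_{j\le b}Q_j\big)\Gamma_x$.

Each nonzero content $n\in\N^m$ of the $X'$ registers arises from exactly one choice of $i$ and of the coin tosses, where $i$ is the first index with $n_i>0$. The content $0$ does not arise. Step 3(a) contributes
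\[
\frac1m\cdot\frac19\cdot108\,m\,2^{m-i+1}\Lambda_bx_i'=12\cdot2^{m-i+1}\Lambda_bx'_i .
\]
Each head contributes $\frac12\cdot\frac19\cdot18x'_{i'}=x'_{i'}$. The $m-i+1$ tails contribute $2^{-(m-i+1)}$. Close replaces $\Gamma_x$ by $\frac13\delta_0$. The resulting signed mass at $n$ is
\[
\frac\varpi{24}\Big(\prod_{j\le b}Q_j\Big)\cdot4\Lambda_b\,(x')^n=\frac\varpi6\Big(\prod_{j\le b}P_j\Big)(x')^n .
\]
After the names are exchanged, this is the second half of~\eqref{eq:inv} for the next block.\qed

\subsection{Counting molecules}\label{app:count}

We prove Theorem~\ref{thm:main}(ii) and (iii). Signs play no role here, and runs with false reports must be counted too. Between register operations, define
\[
U=\prod_{\text{registers}}\sqrt{(s+t)!\,(t+1)} .
\]
A Test leaves $U$ unchanged, and destroying a molecule does not increase it. Neither move of Dec increases it. For the second move this follows from $(s+t-1)!\,s\le(s+t)!$.

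The first move of Inc multiplies $U$ by at most $\sqrt2$. The second multiplies it by
\[
\sqrt{\frac{(s+t+1)(s+1)}{t+1}}\le s+1,
\]
and it occurs with probability at most $1/(s+1)$, since the source must be reported Empty. So a call of Inc multiplies $U$ by at most $1+\sqrt2<3$ in conditional expectation. If $I$ counts the calls of Inc, then $3^{-I}U$ is a nonnegative supermartingale along the sequence of operations.

Fix a block and an integer $k\ge1$. Consider the window formed by this block and the $k$ blocks before it, or all earlier blocks if there are fewer. Let $\tau$ be time $0$ if the window contains the first block. Otherwise let $\tau$ be the end of the first Reset in the window that leaves no register molecules. We use three estimates.
\begin{itemize}
\item By~\eqref{eq:reset}, each block after the first contains such a Reset with conditional probability at least $1/4$. So $\tau$ is no later than the start of the fixed block, except with probability $(3/4)^k$.
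\item Given the past, the number of calls of Inc in a block is dominated by a fixed variable with a finite exponential moment. Indeed, the number of evaluator calls and the length of each call have uniform exponential tails. So for some constant $A$, the window contains at most $Ak$ calls, except with probability $e^{-k}$.
\item We have $U=1$ at the stopping time $\tau$. Count $I$ from $\tau$. By the maximal inequality for nonnegative supermartingales, $3^{-I}U$ never exceeds $e^k$, except with probability $e^{-k}$.
\end{itemize}
Thus $\log U\le(1+A\log3)k$ throughout the fixed block, except with probability $3(3/4)^k$.

If the $R$ registers hold $n$ molecules in total, then $U^2\ge\lceil n/R\rceil!$. Taking $k$ to be a small multiple of $n\log n$ bounds the probability of this event by $Cn^{-cn}$. Besides register molecules, only the head and at most one input or output molecule are present. This proves (ii).

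The number of reactions in a block is at most a constant times the sum of $1$, the number of molecules at its start, and the number of steps outside Reset. Each has bounded mean. Whenever the head is working or a symbol is waiting, the total reaction rate is at least $1$. This proves (iii).\qed

\subsection{Mixing Hidden Markov Models}\label{app:hmm}

We prove Theorem~\ref{thm:hmm}. Let $Z$ be the probability simplex, parametrized by its first $m=d-1$ coordinates, and let $z_0=\pi$. No $M_v$ has a zero row, so the denominators in~\eqref{eq:filter} are positive on $Z$. Hence the recursion is algebraic.

\paragraph{Forgetting.}
Let $\gamma>0$ be a lower bound for the positive entries of the $M_v$, and put $\varepsilon=\min(\mu,\gamma^r)$. For $|u|=r$, each column of $M_u$ is zero or has all entries at least $\gamma^r$, and $zM_u\one\le1$. This gives the second condition of forgetfulness for all $|u|\ge r$.

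For every word $u$, the vector $\beta=M_u\one$ satisfies $\max\beta/\min\beta\le1/\varepsilon$. For $|u|<r$ its entries lie in $[\gamma^r,1]$, and for $|u|\ge r$ the ratio is at most $1/\mu$.

Let $w_1,\dots,w_k$ have length $r$. Put $\beta^{(i)}=M_{w_{i+1}\cdots w_k}\one$ and
\[
S_i(g,h)=M_{w_i}(g,h)\,\beta^{(i)}_h/\beta^{(i-1)}_g .
\]
These matrices are stochastic and satisfy $S_i(g,h)\ge\mu^2S_i(g',h)$. So each contracts $\ell^1$ distances between probability vectors by the factor $1-\mu^2$. The rows of $S_1\cdots S_k$ are the vectors $F_{w_1\cdots w_k}(\delta_g)$, whose convex hull contains $F_{w_1\cdots w_k}(Z)$. Applying this to a suffix of $u$, we find that $F_u(Z)$ has $\ell^1$ diameter at most
\[
\Delta_u=2(1-\mu^2)^{\lfloor|u|/r\rfloor}.
\]
For $z\in Z$ and $\beta=M_u\one$, direct substitution gives
\begin{equation}\label{eq:diff}
F_u(z+\xi)-F_u(z)=\frac{\sum_g\xi_g\beta_g\big(F_u(\delta_g)-F_u(z)\big)}{(z+\xi)\beta}.
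\end{equation}
So the $\ell^1$ operator norm of $DF_u(z)$ is at most $\Delta_u/\varepsilon$, which tends to $0$ as $|u|\to\infty$. The recursion is forgetful.

\paragraph{Explicit evaluators.}
For the size bound we replace Lemmas~\ref{lem:eval} and~\ref{lem:small} by a direct construction without work registers. Decrease $\mu$ to $1/\lceil1/\mu\rceil$, and take $\gamma=2^{-2B}$. Choose $b=kr$ and $\sigma$ so that
\begin{equation}\label{eq:choice}
\sigma=\frac{\varepsilon^2}{2^{14}\,b\,d^2},\qquad\Delta:=2(1-\mu^2)^k\le\frac{\sigma}{2^{d+10}\,d}.
\end{equation}
This is possible with $k=O\big(\mu^{-2}(d+\log(r/\varepsilon))\big)$, so $b$ is polynomially bounded. The true value of $x$ satisfies $|x_i|\le\Delta/\sigma<1$.

Call $f$ \emph{simple} if $f=P/(1-R)$ with $P,R$ affine in $x$ and $\|P\|,\|R\|\le1/2$. Such an $f$ has the following evaluator. Toss a fair coin until it shows tails, running Apply$(2R)$ after each head. Then run Apply$(2P)$. By~\eqref{eq:apply}, this multiplies $\Gamma_x$ by $\sum_{i\ge0}R^iP=f$.

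Put $z=z_w$ and $\xi=\sigma(x_1,\dots,x_m,-\sum_ix_i)$ in~\eqref{eq:diff}. Each coordinate of the difference has the form $P/(1-R)$, with $P,R$ linear and
\[
\|R\|\le9d\sigma/\varepsilon\le\tfrac12,\qquad\|P\|\le18d\sigma\Delta_u/\varepsilon .
\]
Thus $p_j(h)-q_j(h)$ has a numerator of norm at most $36d\sigma/\varepsilon$. Adding the constant $F_{u_b}(z_w)-z_{u_b}$ and dividing by $\sigma$, we see that $x'_i$ has a numerator of norm at most $2\Delta/\sigma+18d\Delta/\varepsilon\le3\Delta/\sigma$. By~\eqref{eq:choice}, the function
\[
\lambda\big(p_j(h)-q_j(h)\big)\ \text{ is simple for }0\le\lambda\le216\,bd/\varepsilon,
\]
and $\lambda x'_i$ is simple for $0\le\lambda\le324\,m\,2^m$.

To evaluate $\frac b{b+1}\,p_i(o_i)/q_i(o_i)$, do nothing with probability $b/(b+1)$, and otherwise evaluate the simple function $b\,(p_i(o_i)-q_i(o_i))/q_i(o_i)$. Doing this for $i=1,\dots,j$ evaluates $(b/(b+1))^j\Lambda_j$. The compensating factor $(1+1/b)^j$ is less than $3$, so it can be absorbed in the remaining simple factor.

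This gives evaluators for all the functions of Algorithm 1, each using $O(b)$ expected register operations. The proofs of (i)--(iii) apply to them unchanged.

\paragraph{Size.}
The head stores polynomially many bits. Each of its random choices has polynomially many outcomes, with rational probabilities computable in polynomial time from those bits and the parameters.

Replace the head by a probabilistic Turing machine with a tape of polynomial length. Use one molecule for each tape cell, and one for the state and position of the machine. A machine step is a bimolecular reaction of rate $1$, and a fair coin is a pair of unimolecular reactions of rate $1$. Rational probabilities are sampled exactly by rejection from fair coins, in polynomial space and polynomial expected time. Races, changes to registers, input and output take place in designated states of the machine, and their rate constants are already $1$. The resulting network has polynomially many species and reactions.

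Only Inc increases the number of register molecules, by at most one per call, and it is called at most $m+1=d$ times per block on average. Each block begins by emptying the registers with conditional probability at least $1/4$. So the mean number of register molecules is at most $4d$ between blocks, and the mean of its maximum within a block is at most $5d$. The mean of $N_u$ and the expected cost of a block are therefore polynomially bounded.\qed

\subsection{The lower bound}\label{app:lower}

We prove Theorem~\ref{thm:lower}. We use the following result of Larson and Taft~\cite{larson}. If a sequence $(c_i)$ of nonzero complex numbers and its reciprocal $(1/c_i)$ both satisfy linear recurrences with constant coefficients, then for some $q\ge1$ each subsequence $(c_{i+qj})_{j\ge0}$ is eventually geometric.

\paragraph{Infinitely many configurations are reachable.}
Suppose not. Then the law $\nu_u$ of the configuration left after answering $u$ lies in a fixed finite-dimensional space. For a nonempty word $w$, the law of the last answer on $uw$ is a linear function of $\nu_u$, and it equals $z_uM_w/(z_uM_w\one)$. The matrix $M_w$ is invertible. Multiplying by $M_w^{-1}\one$ shows that $1/(z_uM_w\one)$ is a linear function of $\nu_u$.

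Fix a word $u$ and a symbol $a$, and put $c_i=z_uM_a^i\one$. Apply the last observation to the prefixes $ua^i$ and the suffixes $a^j$. It shows that the matrix $(c_i/c_{i+j})_{i\ge0,\,j\ge1}$ has finite rank. So the Hankel matrix $(1/c_{i+j})$ has finite rank, and $(1/c_i)$ satisfies a linear recurrence. So does $(c_i)$, by the Cayley--Hamilton theorem.

Let $\lambda_a$ be the Perron eigenvalue of the positive matrix $M_a$. Then $c_i/\lambda_a^i$ tends to some $c>0$. By the cited result, $c_i=c\lambda_a^i$ for all large $i$. The difference $c_i-c\lambda_a^i$ satisfies the Cayley--Hamilton recurrence, which can be run backwards because $M_a$ is invertible. So it vanishes for all $i\ge0$.

Since $c_0=1$, we get $c_1=\lambda_a$. But $c_1$ is the conditional probability that $a$ follows $u$, and $\lambda_a$ does not depend on $u$. The symbols are then i.i.d., contrary to the hypothesis.

\paragraph{Pumping.}
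Call a \emph{move} either a reaction that releases no output, or a reaction that releases one, together with its removal and the supply of a specified next symbol. There are finitely many moves. Each adds a fixed vector to the configuration, and stays enabled when molecules are added.

Infinitely many configurations are reachable, so K\"onig's lemma gives an infinite path of moves with distinct configurations. By Dickson's lemma, some configuration on this path is coordinatewise at most a later one. The moves between the two can be repeated, and each repetition adds at least one molecule.

Repeating them $n$ times gives a path of $O(n)$ moves that ends with at least $n$ molecules and never has more than $O(n)$. Let $u$ be the word supplied along this path. On input $u$, each required reaction has rate bounded below by a positive constant, while the total rate is at most polynomial in $n$. So the reader follows the path with probability at least $n^{-Cn}$, for some constant $C$ and all $n\ge2$. On this event $N_u\ge n$.\qed

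\end{document}
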